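# When are the polls the odds?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the information-based election model of Brody and Yuasa, today's poll determines the probability that each candidate wins a future first-past-the-post election. We ask when these probabilities, the odds, coincide with the poll, and whether they determine it. Fix the information flow rate, the election date, and distinct positions for any number of candidates on a one-dimensional political spectrum. It is shown that every vector of strictly positive odds then arises from exactly one poll, and that exactly one poll with strictly positive shares equals its own odds. With three candidates, that poll has the centre candidate in the lead. Both uniqueness statements fail when the model is extended to positions in a plane. For each $n\ge4$ there is a planar arrangement of $n$ candidates for which at least $3^{\lfloor n/4\rfloor}$ strictly positive polls equal their own odds, and in a suitable large field two different polls have the same strictly positive odds.

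## Introduction

Suppose that a poll puts the candidates of the left, the centre and the right on 38%, 26% and 36%. Brody and Yuasa [1] begin from these figures, ask whether they are the candidates' chances of winning, and derive a formula showing that in general they are not. The formula defines a map from polls to odds, and this raises two further questions. Is there a poll that *can* be read as a list of winning probabilities, and if so, how many are there? And if we are told only the odds, can we recover the poll?

For two candidates the odds increase with the poll, and the only interior fixed point is an even split. With more candidates the answers are not evident. A centre candidate may have substantial support and no chance of winning [1]. Moreover, a change in the poll alters both the set of news that would elect each candidate and the likelihood of that news. We shall see that both questions have clean answers on a left–right spectrum, and that these answers do not survive the addition of a second dimension.

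The model originates in [2,3]. The two-candidate comparison of polls and odds is made in [1,3,4], and games over the information flow rate are studied in [5]. Fixed points of election forecasts go back to Simon [6], whose voters react to the forecast; no such reaction is involved here. In statistical terms, the odds are the distribution of a maximum a posteriori decision. Its departure from the prior is known as argmax bias, and has been bounded by Dong et al. [7]. Our first question asks for the priors at which this bias vanishes. Our second resembles the inversion of choice probabilities [8,9], and the recovery of the weights of a power diagram from the masses of its cells [10]. There, however, the distribution being partitioned is fixed, and uniqueness holds in every dimension. Here that distribution moves with the weights. We know of no earlier answer to either question for three or more candidates.

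The paper is arranged as follows. We first recall the model and the two-candidate race. We then show that on a spectrum strictly positive odds determine the poll (Theorem 1), and that a single strictly positive poll equals its own odds (Theorem 2). Next we construct planar races with exponentially many such polls (Theorem 3), and a planar race whose odds do not determine the poll (Theorem 4). We close with remarks on calibration and on what remains open.

## Information-based modelling of polls and odds

There are $n\ge2$ candidates at distinct positions $x_1,\dots,x_n\in\mathbb R^d$. A *poll* is a point $p$ of the probability simplex $\Delta$, whose interior we denote by $\Delta^\circ$. The random variable $X$ takes the value $x_j$ with probability $p_j$, and the electorate observes
$$\xi_t=\sigma Xt+B_t ,$$
where $\sigma>0$ and $B$ is an independent standard Brownian motion in $\mathbb R^d$. On the election day $T>0$, the candidate with the largest posterior probability wins. The case $d=1$ is the model of [1]. The case $d=2$ is its direct extension to two issues.

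We absorb the factor $\sigma\sqrt T$ into the positions. Then $Y=\xi_T/\sqrt T$ equals $X$ plus a standard normal vector, whose density we write as $\phi_d$. Put
$$f_j(y)=p_j\phi_d(y-x_j),\qquad f=\sum_j f_j,\qquad R_k=\{y: f_k(y)\ge f_j(y)\text{ for all }j\}.$$
The posterior probability of candidate $j$ is $f_j(Y)/f(Y)$, so candidate $k$ wins when $Y$ lies in the cell $R_k$. Ties have probability zero. The *odds* are the winning probabilities
$$W_k(p)=\int_{R_k}f .$$
By dominated convergence, $W:\Delta\to\Delta$ is continuous. We call a poll *self-consistent* if $W(p)=p$.

It will be useful to write $J_{jk}=\int_{R_k}f_j$, which we regard as a flow of probability from $j$ to $k$. Then
$$F_k:=W_k-p_k=\sum_{j\ne k}(J_{jk}-J_{kj}),\qquad \sum_kF_k=0. \tag{1}$$
These expressions are homogeneous of degree one in $p$, so we may use unnormalised weights when convenient.

Existence holds in every dimension, by the standard properties of the Brouwer degree [11].

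**Lemma 1.** *The map $W$ has degree one over each point of $\Delta^\circ$, and there is at least one self-consistent poll in $\Delta^\circ$.*

*Proof.* If $p_k=0$ then $W_k(p)=0$. Hence the linear homotopy from $W$ to the identity keeps the boundary of $\Delta$ in the boundary, which proves the first claim.

Now let $p_k=\delta<1/n$, and choose $j$ with $p_j\ge1/n$. Candidate $k$ can win only if $(x_k-x_j)\cdot Y\ge\log(1/\delta)-C$, where $C$ does not depend on $p$. The Gaussian tail bound gives $W_k(p)<\delta$, uniformly in $p$, once $\delta$ is small.

Consider the simplex $\{p:p_j\ge\delta\text{ for all }j\}$, with centre $\bar p$. On its face $p_k=\delta$, both $W(p)-p$ and $p-\bar p$ have negative $k$th component. These two vector fields therefore have the same degree, namely one, so the first has a zero. ∎

## Two-candidate scenario

Let $N$ and $\phi$ be the standard normal distribution function and density. The Mills ratio
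$$M(r)=\frac{N(-r)}{\phi(r)}=\int_0^\infty e^{-rs-s^2/2}\,ds$$
is strictly decreasing on $\mathbb R$. It satisfies $M(r)<1/r$ for $r>0$, and $M(r)\sim1/r$ as $r\to\infty$.

For two candidates $j,k$ with positive weights, put $\ell_{jk}=|x_j-x_k|$ and
$$r_{jk}=\frac{\ell_{jk}}2+\frac{\log(p_j/p_k)}{\ell_{jk}},\qquad g_{jk}=p_j\phi(r_{jk})=p_k\phi(r_{kj}).$$
Here $r_{jk}$ is the signed distance from $x_j$ to the hyperplane on which $f_j=f_k$. Explicitly,
$$\log g_{jk}=\tfrac12\log\frac{p_jp_k}{2\pi}-\frac{\ell_{jk}^2}{8}-\frac{\log^2(p_j/p_k)}{2\ell_{jk}^2}. \tag{2}$$
In any race we have
$$J_{jk}\le\int_{\{f_k\ge f_j\}}f_j=g_{jk}M(r_{jk}). \tag{3}$$

When $n=2$ there is equality in (3), so $F_1=g_{12}\,[M(r_{21})-M(r_{12})]$. This has the sign of $p_1-p_2$. We thus recover the observation of [1,3] that the odds exaggerate a lead, so that $(\frac12,\frac12)$ is the only interior self-consistent poll. Within an isolated pair, the net flow is towards the more popular candidate.

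## Recovering the poll from the odds

In this section and the next, $d=1$ and $x_1<\dots<x_n$. For $1\le k<n$ put
$$\omega_k=x_{k+1}-x_k,\qquad z_k=\frac{x_k+x_{k+1}}2+\frac{\log(p_k/p_{k+1})}{\omega_k}.$$
The $z_k$ are rescaled versions of the thresholds in [1]. The map $p\mapsto z$ is a real-analytic diffeomorphism from $\Delta^\circ$ onto $\mathbb R^{n-1}$, and
$$f_{k+1}(y)/f_k(y)=e^{\omega_k(y-z_k)}. \tag{4}$$

An inner candidate $k$ beats both neighbours only if $z_{k-1}<y<z_k$. Conversely, if the $z_k$ increase, then (4) shows that $k$ wins on $(z_{k-1},z_k)$, where $z_0=-\infty$ and $z_n=\infty$. Hence the polls giving every candidate a positive chance form the open set
$$V=\{p\in\Delta^\circ:z_1<\dots<z_{n-1}\}.$$
Define
$$U_k=p_1+\dots+p_k,\qquad G_k=\sum_jp_jN(z_k-x_j).$$
On $V$ we have $G_k=W_1+\dots+W_k$.

**Theorem 1.** *For distinct positions on a line, $W$ is a real-analytic diffeomorphism from $V$ onto $\Delta^\circ$. In particular, every vector of strictly positive odds arises from exactly one poll.*

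*Proof.* Recall that a matrix is *totally nonnegative* if all its minors are nonnegative. We use two classical examples [12]:

- the matrix $[\phi(a_i-b_j)]$, for increasing sequences $a$ and $b$;
- the Green matrix $[a_{\min(i,j)}b_{\max(i,j)}]$, for positive sequences with $a_i/b_i$ increasing.

Up to a term independent of $j$, we have $\log p_j=\sum_{l\ge j}\omega_l\,[z_l-\frac12(x_l+x_{l+1})]$. Therefore $\partial p_j/\partial z_l=\omega_lp_j(\mathbb 1\{j\le l\}-U_l)$, and
$$\frac{\partial U}{\partial z}=\Gamma\Omega,\qquad \Gamma_{il}=U_{\min(i,l)}\big(1-U_{\max(i,l)}\big),\qquad\Omega=\operatorname{diag}(\omega_l).$$
The matrix $\Gamma$ is a Green matrix, so it is totally nonnegative. It is also the covariance matrix of the indicators $\mathbb 1\{X\le x_l\}$, $l<n$, so it is positive definite.

Summation by parts gives
$$G_k=N(z_k-x_n)+\sum_{i<n}K_{ki}U_i,\qquad K_{ki}=\int_{x_i}^{x_{i+1}}\phi(z_k-s)\,ds,$$
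and hence
$$\frac{\partial G}{\partial z}=\operatorname{diag}\big(f(z_k)\big)+K\Gamma\Omega .$$
On $V$, each minor of $K$ is an integral of determinants $\det[\phi(z_{k_a}-s_b)]$ in which both sequences increase. Thus $K$ is totally nonnegative, and by the Cauchy–Binet formula so is $K\Gamma\Omega$. Expanding in principal minors, indexed by subsets $S$, we find
$$\det\frac{\partial G}{\partial z}=\sum_S\det(K\Gamma\Omega)_{S,S}\prod_{k\notin S}f(z_k)\ \ge\ \prod_kf(z_k)>0 .$$
Since $\det(\Gamma\Omega)>0$, the Jacobian of $W$ is positive on $V$.

Every preimage of a point of $\Delta^\circ$ lies in $V$, and so contributes $+1$ to the degree. By Lemma 1 there is exactly one preimage. The analytic inverse function theorem completes the proof. ∎

Passing from the signs of principal minors to global invertibility is an idea familiar from Gale and Nikaido [13]. The positivity of the odds cannot be dropped. With three candidates, $W$ maps the two-dimensional open set $\{z_1>z_2\}$, on which the centre cannot win, continuously into a line segment.

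## Self-consistent polls on a political spectrum

To compare odds with polls, we balance the flows across each threshold. For any $p\in\Delta^\circ$,
$$G_k-U_k=\sum_{j>k}p_jN(z_k-x_j)-\sum_{j\le k}p_jN(x_j-z_k).$$
Dividing by $f_k(z_k)$ and using (4), we obtain
$$G_k-U_k=f_k(z_k)\,\big[\Psi_k^+(z)-\Psi_k^-(z)\big], \tag{5}$$
where
$$\Psi_k^+=\sum_{j>k}M(x_j-z_k)\exp\sum_{l=k}^{j-1}\omega_l(z_k-z_l),\qquad
\Psi_k^-=\sum_{j\le k}M(z_k-x_j)\exp\sum_{l=j}^{k-1}\omega_l(z_l-z_k).$$
The exponentials depend only on differences of thresholds. This permits a maximum principle of the kind used for gross substitutes in equilibrium theory.

**Theorem 2.** *For distinct positions on a line, there is exactly one self-consistent poll $p^*$ in $\Delta^\circ$. Moreover:*

1. *Let $p\in V$ differ from $p^*$, and let $k$ maximise $|z_k-z_k^*|$. Then $\sum_{j\le k}(W_j(p)-p_j)$ is nonzero and has the sign of $z_k-z_k^*$.*
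2. *If $n\ge3$, then $p_1^*<p_2^*$ and $p_n^*<p_{n-1}^*$.*
3. *The closed simplex contains exactly $2^n-1$ self-consistent polls, one for each nonempty support.*

*Proof.* Lemma 1 provides a self-consistent $p^*\in\Delta^\circ$. Any such poll lies in $V$, so (5) gives $\Psi_k^+(z^*)=\Psi_k^-(z^*)$ for all $k$.

Let $z\ne z^*$, let $k$ maximise $|z_k-z_k^*|$, and suppose that $z_k>z_k^*$. Then $z_k-z_l\ge z_k^*-z_l^*$ for every $l$. On passing from $z^*$ to $z$, no exponential in $\Psi_k^+$ decreases and each Mills ratio in it strictly increases. In $\Psi_k^-$ the reverse happens. Hence
$$\Psi_k^+(z)>\Psi_k^+(z^*)=\Psi_k^-(z^*)>\Psi_k^-(z),$$
so $G_k>U_k$. If instead $z_k<z_k^*$, all these inequalities are reversed. This proves uniqueness and statement 1.

If $n\ge3$, the sum $\Psi_1^+$ has at least two terms. Therefore
$$M(z_1^*-x_1)=\Psi_1^-(z^*)=\Psi_1^+(z^*)>M(x_2-z_1^*).$$
It follows that $z_1^*<\frac12(x_1+x_2)$, which says that $p_1^*<p_2^*$. Reflecting the line gives the other half of statement 2.

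Finally, a candidate with zero support plays no part in the race. Statement 3 follows by applying uniqueness to each subset of candidates. ∎

Thus $p^*$ takes over the role of the 50% mark. At the threshold where a poll in $V$ departs furthest from $p^*$, the odds exaggerate the departure. Statement 2 shows that in a three-candidate race an interior poll can equal its odds only if the centre leads. In particular, no spacing of the three candidates, no information flow rate and no election date can make the left–centre–right figures 38%, 26% and 36% their own winning probabilities.

## Self-consistent polls in a two-issue election

In the plane a candidate can border on two rivals who also border on each other, so that probability can circulate. This destroys uniqueness.

**Theorem 3.** *For every $n\ge4$ there are $n$ distinct positions in $\mathbb R^2$ for which $\Delta^\circ$ contains at least $3^{\lfloor n/4\rfloor}$ self-consistent polls.*

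By a *box* we mean a continuous one-to-one parametrisation of some polls in $\Delta^\circ$ by a product of $n-1$ compact intervals, together with linear forms $\Lambda_1,\dots,\Lambda_{n-1}$ in $F$, subject to two conditions:

- If all the $\Lambda_i$ and $\sum_kF_k$ vanish, then $F=0$.
- Each $\Lambda_i$ is strictly positive on one of the two faces where the $i$th parameter is extreme, and strictly negative on the other.

The Poincaré–Miranda theorem [14] states that continuous functions satisfying the second condition have a common zero. Hence every box has a self-consistent poll in its interior. We regard a one-candidate race as having one box.

**Lemma 2.** *There is a planar four-candidate race having three boxes with disjoint interiors.*

The idea is to use two nearly coincident candidates. They act as a pair against the third candidate, but only one of them meets the fourth.

*Proof.* Let $\lambda$ be large, put $\epsilon=\lambda^{-1/2}$, and take
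$$x_1=(0,\epsilon),\quad x_2=(0,-\epsilon),\quad x_3=\lambda(6,0),\quad x_4=\lambda(5,12).$$
We use the unnormalised weights
$$p_1=e^{6\lambda^2+\epsilon u},\quad p_2=e^{6\lambda^2-\epsilon u},\quad p_3=e^{a\lambda^2/2},\quad p_4=e^{b\lambda^2/2},$$
where $|u|\le1$, $|a|\le\frac1{100}$ and $-3\le b\le15$. All limits below are taken as $\lambda\to\infty$, and are uniform in $(u,a,b)$.

*Sizes of the flows.* The limits $\rho_{jk}$ of $r_{jk}/\lambda$ are
$$\rho_{13}=4-\tfrac a{12},\quad \rho_{31}=2+\tfrac a{12},\quad \rho_{14}=\tfrac{181-b}{26},\quad\rho_{41}=\tfrac{157+b}{26},\quad \rho_{34}=\tfrac{145+a-b}{2\sqrt{145}},\quad \rho_{43}=\tfrac{145-a+b}{2\sqrt{145}}.$$
The first four are unchanged if candidate 1 is replaced by candidate 2. By (2), the limits $E_{jk}$ of $8\lambda^{-2}\log g_{jk}$ are
$$E_{13}=2a-12-\frac{(12-a)^2}{36},\qquad E_{14}=2b-145-\frac{(12-b)^2}{169},\qquad E_{34}=2a+2b-145-\frac{(a-b)^2}{145}.$$
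Thus $E_{13}>-17$, while $E_{14},E_{34}<-114$. Since $\ell_{24}^2-\ell_{14}^2=48\epsilon\lambda$, formula (2) also gives
$$\log\frac{g_{24}}{g_{14}}=-6\epsilon\lambda\Big(1-\frac{(12-b)^2}{169^2}+o(1)\Big)\to-\infty. \tag{6}$$

Direct calculation shows that
$$\log\frac{f_1}{f_2}=2\epsilon(u+y_2),\qquad \log\frac{f_3}{\max(f_1,f_2)}=6\lambda\big(y_1-\lambda\rho_{13}-\theta(y_2)\big), \tag{7}$$
where $\theta(y_2)=(\epsilon|u+y_2|-\epsilon^2/2)/(6\lambda)$.

*The sign of $F_1$.* By (3), all flows between $\{1,2\}$ and $\{3,4\}$ are $o(p_1)$. The first identity in (7) then gives
$$F_1=p_1\big[N(u)-N(-u)+o(1)\big].$$
At $u=\pm1$ this has the sign of $u$.

*The sign of $F_3$.* Put $g=e^{6\lambda^2}\phi(\lambda\rho_{13})=p_3\phi(\lambda\rho_{31})$, so that $8\lambda^{-2}\log g\to E_{13}$. By (3), every flow into or out of candidate 4 is exponentially smaller than $g$. We may therefore compute the remaining flows as if candidate 4 were absent.

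By (7), candidate 3 then wins when $y_1>\lambda\rho_{13}+\theta(y_2)$. For fixed $y_2$, the displacement $\theta$ multiplies a normal tail at a distance of order $\lambda$ by $1+o(1)$. By the log-concavity of $N$, this factor is at most $e^{C\epsilon(1+|y_2|)}$. Dominated convergence in $y_2$ yields
$$J_{13}\sim J_{23}\sim\frac g{\lambda\rho_{13}},\qquad J_{31}+J_{32}\sim\frac g{\lambda\rho_{31}}.$$
Hence
$$F_3=\frac g\lambda\Big[\frac2{\rho_{13}}-\frac1{\rho_{31}}+o(1)\Big].$$
Since $2\rho_{31}-\rho_{13}=a/4$, this has the sign of $a$ at $a=\pm\frac1{100}$.

*The sign of $F_4$.* The point of the segment $[x_1,x_4]$ at which $f_1=f_4$ has $y_1<3\lambda$ and $y_2>5\lambda$. By (7), only 1 or 4 can win within distance $\lambda/10$ of it. The corresponding point of $[x_3,x_4]$ has $y_1\ge5\lambda$, and only 3 or 4 can win within distance $\lambda/10$ of it.

For these two pairs, all but a fraction $o(1)$ of the half-plane integral in (3) comes from the disc just described. So (3) is an asymptotic equality for both pairs, in both directions. The flows between 2 and 4 are negligible by (3) and (6). Therefore
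$$F_4=\frac{g_{14}}\lambda\Big[\frac1{\rho_{14}}-\frac1{\rho_{41}}+o(1)\Big]+\frac{g_{34}}\lambda\Big[\frac1{\rho_{34}}-\frac1{\rho_{43}}+o(1)\Big].$$
The limit of the first bracket has the sign of $b-12$, and that of the second has the sign of $b-a$. The dominant term is decided by
$$E_{34}-E_{14}=2a+\frac{(12-b)^2}{169}-\frac{(a-b)^2}{145}.$$
For all permitted $a$ we obtain the following values.

| $b$ | $-3$ | $3$ | $9$ | $15$ |
|---|---|---|---|---|
| dominant term | $g_{34}$ | $g_{34}$ | $g_{14}$ | $g_{14}$ |
| sign of $F_4$ | $-$ | $+$ | $-$ | $+$ |

For large $\lambda$, the ranges $b\in[-3,3]$, $[3,9]$ and $[9,15]$ thus give three boxes, with parameters $(u,a,b)$ and forms $(F_1,F_3,F_4)$. ∎

**Lemma 3.** *Suppose that planar races I and II have $\mu$ and $\mu'$ boxes with disjoint interiors. If race II is translated by $(D,0)$, with $D$ sufficiently large, then the combined race has $\mu\mu'$ boxes with disjoint interiors.*

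*Proof.* Let $n$ be the total number of candidates, and put $\eta=1/(4n^2)$. Choose one box from each race. Give the candidates of I a normalised poll from the first box. Give those of II a normalised poll from the second, multiplied by $e^s$, where
$$s=(\tfrac12-\beta)D^2,\qquad\beta\in[\eta,1-\eta].$$
For $j$ in I and $k$ in II we have, uniformly,
$$r_{jk}=\beta D+O(1),\qquad r_{kj}=(1-\beta)D+O(1).$$
Let $g$ be the largest $g_{jk}$ over such pairs. The two expressions for $g_{jk}$ show that $g=o(\min(1,e^s))$.

Write $J^\to$ for the total flow from I to II, and $J^\leftarrow$ for the total reverse flow. By (3),
$$J^\to\le(1+o(1))\frac{n^2g}{\beta D},\qquad J^\leftarrow\le(1+o(1))\frac{n^2g}{(1-\beta)D}. \tag{8}$$
Combining the races changes each $F_j$ by at most $J^\to+J^\leftarrow$, which is $o(\min(1,e^s))$. The strict sign conditions of both boxes therefore persist.

As the last form we take $\sum_{k\in\mathrm{II}}F_k=J^\to-J^\leftarrow$. Whichever side wins at a point $y$, the losing side has total density at least $\min(f_j(y),f_k(y))$, for any $j$ in I and $k$ in II. For the pair attaining $g$ this gives
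$$J^\to+J^\leftarrow\ge\int\min(f_j,f_k)=g\,[M(r_{jk})+M(r_{kj})].$$
At $\beta=\eta$ the right side is at least $(4+o(1))n^2g/D$. By (8), this exceeds $2J^\leftarrow$ for large $D$. So the last form is positive at $\beta=\eta$, and by symmetry it is negative at $\beta=1-\eta$.

We have obtained a box, with $\beta$ as the additional parameter. Different pairs of boxes give disjoint interiors. ∎

Theorem 3 follows on using Lemma 3 to combine $\lfloor n/4\rfloor$ copies of the race in Lemma 2 with the remaining single candidates.

## Distinct polls with identical odds

Theorem 1 also has no analogue in the plane.

**Theorem 4.** *There is a finite set of distinct positions in $\mathbb R^2$ for which two different polls have the same strictly positive odds.*

*Proof.* It suffices to find a poll with strictly positive odds at which the Jacobian of $W$ is negative. If this poll were the only preimage of its odds, the degree would be $-1$, contradicting Lemma 1.

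We work with unnormalised weights, and suppose that every cell has nonempty interior. Raising $\log p_j$ by $h$ multiplies $f_j$ by $e^h$, and moves the edge between $R_j$ and $R_k$ a distance $h/\ell_{jk}$ into $R_k$ (compare [15]). So the matrix $H_{kj}=\partial W_k/\partial\log p_j$ has entries
$$H_{kj}=J_{jk}-A_{jk}\ \ (j\ne k),\qquad H_{kk}=J_{kk}+\sum_{l\ne k}A_{kl},\qquad A_{jk}=\frac1{\ell_{jk}}\int_{R_j\cap R_k}f\,ds. \tag{9}$$
Since $W$ is homogeneous and preserves total weight, $\det H$ has the sign of the Jacobian of $W$ on the simplex.

*Four blocs.* Take a large integer $m$, put $\lambda^2=2\log m$, and set
$$c_1=\lambda(1,0),\quad c_2=\lambda(3,1),\quad c_3=(0,0),\quad c_4=\lambda(1,7),\qquad (n_1,n_2,n_3,n_4)=(m^{49},m^{42},m^{50},1).$$
Bloc $j$ will consist of $n_j$ candidates close to $c_j$, each of weight close to $1/n_j$. Let $S_j$ be the set on which $n_j^{-1}\phi_2(y-c_j)$ is the largest of these four functions. Define a $4\times4$ matrix $\bar H$ by (9), using the positions $c_j$, the cells $S_j$ and the densities $\phi_2(y-c_j)$.

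Writing $y=\lambda v$, the cells $S_1,\dots,S_4$ are determined by the largest of
$$v_1,\qquad 3v_1+v_2-1,\qquad 0,\qquad v_1+7v_2 .$$
Hence $c_1$ is interior to $S_2$, and $c_2$ and $c_4$ are interior to $S_4$. Each of these three points is at a distance of order $\lambda$ from every edge.

The point $c_3$ is the common vertex of $S_1$, $S_3$ and $S_4$, and is at a distance of order $\lambda$ from $S_2$. Let $2\pi\kappa_j$ be the angle of $S_j$ at this vertex. Then $\kappa_1=\frac14<\kappa_3$.

The integral of $\phi_2$ along a ray from the origin is $\gamma=1/(2\sqrt{2\pi})$. Up to errors exponentially small in $\lambda^2$, we therefore have $A_{13}=\gamma/\lambda$, $A_{14}=\gamma/(7\lambda)$, $A_{34}=\gamma/(\sqrt{50}\,\lambda)$, and
$$\bar H=\begin{pmatrix}A_{13}+A_{14}&0&\kappa_1-A_{13}&-A_{14}\\ 1&0&0&0\\ -A_{13}&0&\kappa_3+A_{13}+A_{34}&-A_{34}\\ -A_{14}&1&\kappa_4-A_{34}&1+A_{14}+A_{34}\end{pmatrix}.$$
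Expanding along the second row and the second column gives
$$\det\bar H=\frac\gamma\lambda\Big(\frac{\kappa_1}{\sqrt{50}}-\frac{\kappa_3}7\Big)+O(\lambda^{-2}).$$
Fix $m$ so large that this is negative.

*Splitting the blocs.* Fix a unit vector $e$. For each $j$ choose $\tau_{j1}<\dots<\tau_{j,n_j-1}$ such that every line $e\cdot y=\tau_{ji}$ meets the interior of $S_j$. For small $\epsilon>0$, place the candidates of bloc $j$ at $c_j+\epsilon ie$, where $0\le i<n_j$. Choose their weights so that
$$f_{ji}(y)=n_j^{-1}\phi_2(y-c_j)\exp\Big(\epsilon\sum_{l=1}^i(e\cdot y-\tau_{jl})\Big).$$
The right side is indeed a multiple of $\phi_2(y-c_j-\epsilon ie)$, and the multiple tends to $1/n_j$ as $\epsilon\to0$. The cells converge to the slabs into which the chosen lines cut the $S_j$. For small $\epsilon$, all the odds are therefore positive.

Within a bloc only consecutive candidates share an edge, and they are a distance $\epsilon$ apart. By (9),
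$$H=\epsilon^{-1}L_\epsilon+B_\epsilon .$$
Here $L_\epsilon$ is the weighted graph Laplacian of four disjoint paths, whose edge weights have positive limits. The matrix $B_\epsilon$ contains the flows and the edges between different blocs, and is bounded.

Let $Q$ be the matrix whose columns are the indicator vectors of the four blocs. These columns span the kernel of the symmetric matrix $L_\epsilon$. Summing the entries of $B_\epsilon$ over blocs gives $Q^{\mathsf T}B_\epsilon Q\to\bar H$. Let $L'$ be the limit of $L_\epsilon$ on the orthogonal complement of the kernel, so that $L'$ is positive definite. In an orthonormal basis adapted to this decomposition we find, with $n=\sum_j n_j$,
$$\epsilon^{\,n-4}\det H\ \longrightarrow\ \frac{\det L'\,\det\bar H}{n_1n_2n_3n_4}<0 .$$
Hence $\det H<0$ for small $\epsilon$. ∎

## Calibration and implementation

It is suggested in [1] that betting odds be used to calibrate the information flow rate. Theorem 1 supports a complementary use. Once the spectrum, $\sigma$ and $T$ are specified, any strictly positive odds define a unique *implied poll*, which varies smoothly with the quotes and can be compared with published polls. Theorem 4 shows that in a two-issue model this notion need not be well defined.

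The self-consistent poll is found by solving $\Psi_k^+=\Psi_k^-$. As an example, take the values $(x_1,x_2,x_3)=(1,2,3)$ and $\sigma=T=1$ used in [1]. Uniqueness forces the symmetric form $z^*=(2-s,2+s)$, and the equations reduce to
$$M(1-s)=M(s)+e^{-2s}M(1+s).$$
Numerically, $s\approx0.625$ and $p^*\approx(0.319,\,0.362,\,0.319)$.

## Discussion

On a one-dimensional spectrum, two familiar features of the two-candidate race extend to any number of candidates. Strictly positive odds determine the poll, and exactly one interior poll equals its odds. The first fact rests on total positivity, and the second on a maximum principle for the thresholds. Both arguments use the linear ordering of the candidates, and Theorems 3 and 4 show that both conclusions can fail without it. All four results also hold for a deterministic time-dependent flow rate, on replacing $\sigma^2T$ by $\int_0^T\sigma_s^2\,ds$, provided that this is positive and finite.

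The planar examples are extreme. Those of Theorem 3 involve very unequal support rates, and that of Theorem 4 involves a very large field. They rule out general uniqueness theorems, but do not show that non-uniqueness is common. We have not determined whether three non-collinear candidates can have more than one interior self-consistent poll, nor the smallest field for which strictly positive odds fail to determine the poll.

## References

1. Brody, D. C. & Yuasa, T. (2023) Three-candidate election strategy. *Royal Society Open Science* **10**, 230584. arXiv:2305.00693.
2. Brody, D. C. & Meier, D. M. (2022) Mathematical models for fake news. In *Financial Informatics* (Singapore: World Scientific). arXiv:1809.00964.
3. Brody, D. C. (2019) Modelling election dynamics and the impact of disinformation. *Information Geometry* **2**, 209–230.
4. Brody, D. C. (2025) Mathematical politics. arXiv:2505.11540.
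5. Brody, D. C. (2026) A game of information. arXiv:2606.15936.
6. Simon, H. A. (1954) Bandwagon and underdog effects and the possibility of election predictions. *Public Opinion Quarterly* **18**, 245–253.
7. Dong, E., Schein, A., Wang, Y. & Garg, N. (2024) Addressing discretization-induced bias in demographic prediction. arXiv:2405.16762.
8. Hotz, V. J. & Miller, R. A. (1993) Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies* **60**, 497–529.
9. Berry, S., Gandhi, A. & Haile, P. (2013) Connected substitutes and invertibility of demand. *Econometrica* **81**, 2087–2111.
10. Aurenhammer, F., Hoffmann, F. & Aronov, B. (1998) Minkowski-type theorems and least-squares clustering. *Algorithmica* **20**, 61–76.
11. Deimling, K. (1985) *Nonlinear Functional Analysis* (Berlin: Springer).
12. Karlin, S. (1968) *Total Positivity*, Vol. I (Stanford: Stanford University Press).
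13. Gale, D. & Nikaido, H. (1965) The Jacobian matrix and global univalence of mappings. *Mathematische Annalen* **159**, 81–93.
14. Kulpa, W. (1997) The Poincaré–Miranda theorem. *American Mathematical Monthly* **104**, 545–550.
15. Kitagawa, J., Mérigot, Q. & Thibert, B. (2019) Convergence of a Newton algorithm for semi-discrete optimal transport. *Journal of the European Mathematical Society* **21**, 2603–2651.
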